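\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}

\title{Do the synapses of a Hebbian/anti-Hebbian network need a common learning rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity matching network finds the principal subspace of its input using local Hebbian and anti-Hebbian rules. Its stability theory, however, rests on an assumption that is not local: all feedforward synapses share one learning rate, and all lateral synapses share another. What happens if every synapse has a rate of its own? We prove that the network still converges to the principal subspace, provided that no lateral synapse is slower than a feedforward one. Convergence holds from every positive definite lateral matrix and almost every feedforward matrix. The rates may differ by arbitrarily large factors and may keep changing in time, each on its own schedule, within an explicit speed limit. The input only needs to have rank greater than the number of output neurons. We show that neither the ordering of the rates nor the rank condition can be dropped. Near the principal subspace we remove the speed limit and allow slower lateral synapses, by a margin that is optimal to first order for ill-conditioned inputs.
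\end{abstract}

\section{Introduction}

A synapse has access to the activity of two neurons and to its own state. It has no obvious way of learning how plastic the other synapses in the circuit are. Moreover, its own plasticity changes with its history \citep{abraham}. A theory of self-organization through local rules should therefore tolerate learning rates that differ between synapses and vary in time.

Principal Subspace Projection (PSP) is a natural test of this requirement. A single-layer network with Hebbian feedforward and anti-Hebbian lateral connections can be derived for this task from a similarity matching objective \citep{phc}. \citet{psc} recast its learning as gradient descent-ascent on a min-max objective, with a parameter $\tau$ setting the relative speed of the two kinds of synapses. Their main theorem determines which fixed points are linearly stable. In particular, the principal subspace is linearly stable for $\tau\le 1/2$, that is, when lateral synapses are at least as fast as feedforward ones.

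Later work has addressed global convergence. \citet{cbr} treated the limit of separated time scales, $\tau\to0$, subject to two conjectures. The result closest to ours is due to \citet{ll}. For $\tau=1/2$ and a positive definite covariance with a spectral gap, they proved that almost every solution approaches the set of principal fixed points, and they conjectured the same for all $\tau\le1/2$.

However, all of these analyses assign a single rate to each weight matrix, and they depend on it. A shared rate lets one rotate inputs and outputs to an eigenbasis. It also keeps the lateral matrix positive definite, without which neural activity does not settle. With synapse-specific rates both properties are lost, as is the invariant manifold used by \citet{ll}. Learning can even break down in finite time.

Here, we show that the network needs only an ordering of its rates. In Section \ref{S2}, we give each of the $nk+k(k+1)/2$ weights its own time-dependent rate and prove almost global convergence. In Section \ref{S3}, we prove local exponential stability for rates that fluctuate arbitrarily fast. In Section \ref{S4}, we show by examples that the ordering and the rank condition are needed.

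\section{From two learning rates to one for every synapse}\label{S2}

\subsection{The similarity matching network}

Let $X\in\R^{n\times T}$ hold $T$ centered inputs, and let $C=XX^\top/T$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$. The network has $k$ output neurons, feedforward weights $W\in\R^{k\times n}$, and lateral weights $-M$, where $M$ is symmetric and positive definite ($M\succ0$). Its output is $Y=FX$, where the rows of $F=M^{-1}W$ are the neural filters. In the offline setting and for small steps, learning follows
\begin{align}\label{shared}
\tfrac12\dot W=FC-W,\qquad \tau\dot M=FCF^\top-M .
\end{align}
At a fixed point, $MF=FC$ and $M=FCF^\top=MFF^\top$. Hence the filters are orthonormal and span an invariant subspace of $C$. We call the fixed point \emph{principal} if the eigenvalues of $C$ on this subspace are $\sigma_1,\dots,\sigma_k$.

Theorem 1 of \citet{psc} states that only principal fixed points of \eqref{shared} can be stable. When $\sigma_k>\sigma_{k+1}$, they are linearly stable if and only if
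\begin{align}\label{old}
2\tau<\frac{\gamma}{\gamma-2},\qquad \gamma:=\frac{\sigma_1}{\sigma_k}+\frac{\sigma_k}{\sigma_1}.
\end{align}

\subsection{Synapse-specific time constants}

We keep the learning rules and replace \eqref{shared} by
\begin{align}\label{dyn}
\tau^W_{ij}(t)\,\dot W_{ij}=(FC-W)_{ij},\qquad
\tau^M_{il}(t)\,\dot M_{il}=(FCF^\top-M)_{il},
\end{align}
where $\tau^M_{il}=\tau^M_{li}$. The time constants, which are the inverse learning rates, are measurable functions with values in some interval $[\tau_-,\tau_+]\subset(0,\infty)$. No restriction is placed on $\tau_+/\tau_-$. A solution is defined as long as $M\succ0$. The fixed points are the same as those of \eqref{shared}.

For the global result we assume that there is a number $\tau_0>0$ with two properties.
\begin{itemize}
\item[(A1)] \emph{Ordering.} Every lateral time constant is at most $\tau_0$, and every feedforward time constant is at least $\tau_0$, at all times.
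\item[(A2)] \emph{Speed limit.} Every time constant $\theta(t)$ is Lipschitz, and $|\dot\theta|\le2\,|\theta/\tau_0-1|$ for almost every $t$.
\end{itemize}
For fixed time constants, (A2) is automatic and (A1) says that $\max\tau^M_{il}\le\min\tau^W_{ij}$. Condition (A2) does not ask for slow variation. For example, if feedforward time constants stay above $3\tau_0/2$ and lateral ones below $\tau_0/2$, each may follow any $1$-Lipschitz schedule. The schedules need not converge, be periodic, or be related to one another.

\subsection{Almost every initialization leads to the principal subspace}

\begin{Th}\label{global}
Suppose that $\rank C>k$ and that (A1) and (A2) hold. For every $M(0)\succ0$ and Lebesgue almost every $W(0)$, the solution of \eqref{dyn} has the following properties:
\begin{enumerate}
\item It exists, with $M(t)\succ0$, for all $t\ge0$.
\item It converges to a single fixed point $(\bar W,\bar M)$ with $\bar M\succ0$.
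\item This fixed point is principal. Thus the neural filters converge to an orthonormal basis of a principal subspace.
\item If $\sigma_k>\sigma_{k+1}$, the convergence is exponential.
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{AB}. \end{proof}

System \eqref{shared} with $\tau\le1/2$ is the special case $\tau^W_{ij}=\tau_0=1/2$, $\tau^M_{il}=\tau$. Theorem \ref{global} therefore contains the convergence theorem of \citet{ll}. Items 1--3 need no spectral gap. Also, $M(0)$ is not required to be generic, so the theorem covers the usual initialization, $M(0)=I$ with Gaussian $W(0)$. A statement about almost every pair $(W(0),M(0))$ would not cover it.

For simulations, the theorem gives a rule that requires no knowledge of the spectrum: draw the feedforward and lateral rates from any two intervals of positive numbers, with the lateral interval above the feedforward one. One may also multiply all rates by a common annealing factor $\eta(t)>0$ with $\int_0^\infty\eta\,dt=\infty$, since this is a change of time.

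\subsection{Why the ordering is enough}

Two monotone quantities underlie the proof. With $|\cdot|$ denoting the Frobenius norm, the first is
\begin{align}\label{Vmain}
V={}&\frac1{4T^2}\big|X^\top X-Y^\top Y\big|^2-\frac14|C|^2
+\frac12\sum_{ij}\Big(1-\frac{\tau_0}{\tau^W_{ij}}\Big)(FC-W)_{ij}^2\nonumber\\
&+\frac14\sum_{il}\Big(\frac{\tau_0}{\tau^M_{il}}-1\Big)(FCF^\top-M)_{il}^2 .
\end{align}
This is the similarity matching cost plus a penalty on the lag of each synapse behind its target. The ordering makes every penalty nonnegative, and $V$ never increases. We obtain $V$ from the mixed potential construction of \citet{bm}. Related Lyapunov functions were used for excitatory-inhibitory networks by \citet{srlh} and for descent-ascent by \citet{seung}.

The function $V$ bounds the weights, but it does not keep $M$ away from singularity. For that we use the difference $(\delta W,\delta M)$ of two solutions. The quantity
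\begin{align}\label{conemain}
e^{2t/\tau_0}\Big(\sum_{ij}\tau^W_{ij}\,\delta W_{ij}^2-\frac12\sum_{il}\tau^M_{il}\,\delta M_{il}^2\Big)
\end{align}
never decreases. This is a quadratic cone condition of the kind studied by \citet{smith} and \citet{fs}. It makes the map $W(0)\mapsto W(t)$ injective for fixed $M(0)$. We show that this map expands volume rapidly whenever $M$ is nearly singular. Because the weights are bounded, only a null set of solutions can sustain such expansion. The use of volume to obtain almost global statements is in the spirit of \citet{rantzer}.

\section{Local stability under arbitrarily fluctuating learning rates}\label{S3}

Near the principal subspace, the speed limit is unnecessary and the ordering can be relaxed. Write $z=(W,M)$, and let $\mathcal P$ be the set of principal fixed points.

\begin{Th}\label{local}
Suppose that $\sigma_k>\sigma_{k+1}$ and that the time constants satisfy, at all times,
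\begin{align}\label{rho}
\frac{\max_{il}\tau^M_{il}(t)}{\min_{ij}\tau^W_{ij}(t)}\le\rho<\rho_*:=\frac{(\gamma+1)^2}{\gamma^2-2},
\end{align}
with $\gamma$ as in Eq.~\eqref{old}. There are $\varepsilon,c,K>0$, depending only on $C$, $k$, $\rho$ and $\tau_\pm$, such that every solution of \eqref{dyn} with $\dist(z(0),\mathcal P)<\varepsilon$ converges to some $\bar z\in\mathcal P$, and
\[
|z(t)-\bar z|\le Ke^{-ct}\dist(z(0),\mathcal P).
\]
\end{Th}
\begin{proof} See Appendix \ref{AC}. \end{proof}

The time constants here are only measurable, so they may jump or be driven by the activity of the network. Since $\rho_*>1$, ordered rates satisfy \eqref{rho} for every input with a spectral gap. By Eq.~\eqref{old}, no threshold above $\gamma/(\gamma-2)$ is possible, even for shared constant rates. Both thresholds equal $1+2/\gamma+O(\gamma^{-2})$. Thus, for ill-conditioned inputs, heterogeneity and fluctuation cost nothing to first order in $\sigma_k/\sigma_1$.

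\section{Neither the ordering nor the rank condition can be dropped}\label{S4}

A single misordered pair of synapses on one neuron is enough to cause an instability.

\begin{prop}\label{order}
Let $n>k\ge2$ and let the time constants be fixed. Suppose that $\tau^M_{il}>\tau^W_{ij}$ for some $i$, some $l\ne i$ and some $j$. Then there is a covariance $C\succ0$ with distinct eigenvalues for which a principal fixed point of \eqref{dyn} is linearly unstable.
\end{prop}
\begin{proof} See Appendix \ref{AD}. \end{proof}

If the time constants are fixed and the lateral ones are equal, Theorem \ref{local} and Proposition \ref{order} give an exact criterion. The principal fixed points are stable for all inputs with a spectral gap if and only if no feedforward synapse is faster than the lateral synapses.

Nor can Theorem \ref{global} allow a ratio $\max\tau^M_{il}/\min\tau^W_{ij}$ above $1$ that is independent of the input. For \eqref{shared} with $\tau>1/2$ and $C$ as in the proposition, rotational symmetry makes all principal fixed points unstable. By the center-stable manifold theorem, only a null set of solutions then converges to one of them.

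The next example has no counterpart in \eqref{shared}, where $M(t)\succeq e^{-t/\tau}M(0)$.

\begin{prop}\label{break}
Let $n=k=2$, $C=I$, and
\[
\big(1/\tau^W_{ij}\big)=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
\big(1/\tau^M_{il}\big)=\begin{pmatrix}11&5\\5&11\end{pmatrix}.
\]
Although (A1) and (A2) hold, $M(t)$ becomes singular in finite time for a nonempty open set of initial conditions.
\end{prop}
\begin{proof} See Appendix \ref{AE}. \end{proof}

Appending an input of zero variance gives the same failure with $n>k=\rank C$. Appending instead an uncorrelated input of positive variance, whose weights start at zero, gives solutions that break down under the hypotheses of Theorem \ref{global}. So the words ``almost every'' are needed even in item 1.

\section{Discussion}

We have shown that the similarity matching network does not require its synapses to agree on a learning rate. It suffices that the lateral population be at least as plastic as the feedforward one. Such an ordering could be a property of synapse type, and maintaining it needs no communication between synapses. The model thus accommodates broad distributions of plasticity within each population.

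The rank condition has a simple interpretation. When the input has more dimensions than the output, some input direction of positive variance is invisible to all the filters. Perturbing $W$ in that direction leaves the output covariance unchanged to first order, so the lateral rule does not oppose the perturbation. When $M$ is nearly singular, such perturbations grow quickly. The variance that the network discards is therefore what protects it from breakdown.

Our results concern the offline, continuous-time dynamics with symmetric lateral weights. We have not treated sampling noise, or different rates for the two directions of a lateral connection. We also do not know whether the speed limit (A2) is needed in Theorem \ref{global}. By Theorem \ref{local}, any failure without it would have to occur away from the principal fixed points.

\appendix

\section{Curvature of the min-max objective}\label{AA}

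We use the Frobenius inner product on pairs $z=(W,M)$ with $M$ symmetric. For a symmetric operator $S$, we write $S[\delta]=\langle\delta,S\delta\rangle$, and $\|S\|$ is the operator norm. The letters $K$ and $c$ denote positive constants that may change between occurrences. Relations involving time derivatives hold for almost every $t$.

On the convex open set $\mathcal D=\{z:M\succ0\}$, define
\[
L(z)=\tfrac12|W|^2-\tfrac14|M|^2-\tfrac12\Tr(M^{-1}WCW^\top).
\]
This is one quarter of the min-max objective of \citet{psc}. With $A=FCF^\top$ and $B=FC$, its gradient is $\nabla L=\big(W-B,\tfrac12(A-M)\big)$. For $\delta=(\delta W,\delta M)$, let
\[
N\delta=\big(\delta W,-\tfrac12\delta M\big),\qquad
Q(t)\delta=\big(\tau^W(t)\circ\delta W,-\tfrac12\tau^M(t)\circ\delta M\big),
\]
where $\circ$ is the entrywise product. Then \eqref{dyn} reads
\begin{align}\label{grad}
Q(t)\dot z=-\nabla L(z).
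\end{align}
The operator $Q$ is invertible and has exactly $d:=k(k+1)/2$ negative eigenvalues.

\begin{lem}\label{hess}
The Hessian of $L$ is $H=N-G$, where
\begin{align}\label{G}
G[\delta]=\Tr\big(M^{-1}\Delta C\Delta^\top\big)\ge0,\qquad \Delta:=\delta W-\delta M\,F .
\end{align}
\end{lem}
\begin{proof}
Put $M_s=M+s\,\delta M$ and $W_s=W+s\,\delta W=M_sF+s\Delta$. Then
\[
\Tr(M_s^{-1}W_sCW_s^\top)=\Tr(M_sFCF^\top)+2s\Tr(\Delta CF^\top)+s^2\Tr(M_s^{-1}\Delta C\Delta^\top).
\]
The first two terms are affine in $s$. Differentiating twice at $s=0$ gives the claim.
\end{proof}

Now consider a fixed point. In suitable orthonormal bases of the input and output spaces,
\begin{align}\label{basis}
C=\diag(s_1,\dots,s_n),\qquad F=[\,I\ \ 0\,],\qquad M=\diag(s_1,\dots,s_k),
\end{align}
where the $s_i$ are the eigenvalues of $C$ in some order. This change of basis preserves the inner product. In general it does not preserve the entrywise form of $Q$, and we use it only to study $H$. By Lemma \ref{hess}, $H[\delta]$ is a sum of three kinds of terms in disjoint variables.
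\begin{itemize}
\item For $i\le k<j$, the term is $(1-s_j/s_i)\,\delta W_{ij}^2$.
\item For $i\le k$, with $w=\delta W_{ii}$ and $m=\delta M_{ii}$, it is
\begin{align}\label{diagblock}
w^2-\tfrac12m^2-(w-m)^2=\tfrac23w^2-\tfrac32\big(m-\tfrac23w\big)^2 .
\end{align}
\item For each pair of distinct $i,l\le k$, with $x=\delta W_{il}$, $y=\delta W_{li}$, $m=\delta M_{il}$ and $\Sigma=s_i^2+s_is_l+s_l^2$, it is
\begin{align}\label{pairblock}
&x^2+y^2-m^2-\frac{s_l}{s_i}(x-m)^2-\frac{s_i}{s_l}(y-m)^2\nonumber\\
&\qquad=\frac{(s_ix+s_ly)^2}{\Sigma}-\frac{\Sigma}{s_is_l}\Big(m-\frac{s_l^2x+s_i^2y}{\Sigma}\Big)^2 .
\end{align}
\end{itemize}
Eqs.~\eqref{diagblock} and \eqref{pairblock} contribute $d$ negative squares in total. At a nonprincipal fixed point, $s_j>s_i$ for some $i\le k<j$. Hence \emph{at a nonprincipal fixed point, $H$ has at least $d+1$ negative eigenvalues}.

\section{Proof of Theorem \ref{global}}\label{AB}

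\subsection{Preliminaries}

We rescale time so that $\tau_0=1$. Assumptions (A1) and (A2) become
\begin{align}\label{QN}
Q-N\succeq0,\qquad -2(Q-N)\preceq\dot Q\preceq2(Q-N).
\end{align}
We fix $M(0)$ and a bounded open ball $\mathcal B$ of initial values $W_0=W(0)$. It suffices to prove the theorem for almost every $W_0\in\mathcal B$. Let $[0,t_+)$ be the maximal interval of existence in $\mathcal D$.

\begin{lem}\label{lyap}
Along a solution, let $p=\nabla L(z)$ and $V=L-\frac12Q^{-1}[p]$. Then
\begin{align}
\dot V&\le-G[\dot z],\label{Vdot}\\
\tfrac{d}{dt}|p|&\le-|p|/\tau_++\big(\|G\|\,G[\dot z]\big)^{1/2},\label{pdot}\\
\tfrac{d}{dt}|p|^2&\le-|p|^2/\tau_++\tau_+\|G\|\,G[\dot z].\label{p2dot}
\end{align}
Moreover, uniformly in $W_0\in\mathcal B$ and $t<t_+$, the quantities $A$, $B$, $z$, $\dot z$ and $\int_0^tG[\dot z]\,ds$ are bounded, and $\|G\|\le K\|M^{-1}\|$.
\end{lem}
\begin{proof}
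We have $p=-Q\dot z$ and $\dot p=H\dot z$. Hence $\dot L=-Q[\dot z]$ and $\frac d{dt}Q^{-1}[p]=-2H[\dot z]-\dot Q[\dot z]$. Therefore
\[
\dot V=-\big(Q-N-\tfrac12\dot Q\big)[\dot z]-G[\dot z],
\]
and \eqref{QN} gives \eqref{Vdot}. Next, $\dot p=-NQ^{-1}p-G\dot z$. The operator $NQ^{-1}$ divides each entry by its time constant, so $NQ^{-1}\succeq I/\tau_+$. Since $G\succeq0$, we have $|G\dot z|^2\le\|G\|\,G[\dot z]$. This gives \eqref{pdot}, and Young's inequality gives \eqref{p2dot}.

Using $\langle W,B\rangle=\langle M,A\rangle=\Tr(M^{-1}WCW^\top)$, we find
\[
L-\tfrac12|B-W|^2+\tfrac14|A-M|^2=\tfrac14|A|^2-\tfrac12|B|^2 .
\]
The right side equals the first two terms of Eq.~\eqref{Vmain}, so $V$ is the function given there. By (A1) and $|B|^2\le\sigma_1\Tr A\le\sigma_1\sqrt k\,|A|$,
\[
V(0)\ge V(t)\ge\tfrac14|A|^2-\tfrac12\sigma_1\sqrt k\,|A| .
\]
This bounds $A$, $B$ and, by \eqref{Vdot}, the integral. In \eqref{dyn}, each weight moves toward a bounded target, so $z$ and $\dot z$ are bounded. Finally, $|FC^{1/2}|^2=\Tr A$ is bounded, and \eqref{G} gives $\|G\|\le K\|M^{-1}\|$.
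\end{proof}

\begin{lem}\label{cone}
Suppose that $Q\dot\delta=-(N-\tilde G(t))\delta$ with $\tilde G(t)\succeq0$. Then
\begin{align}\label{conedot}
\tfrac d{dt}Q[\delta]\ge-2Q[\delta]+2\tilde G[\delta].
\end{align}
In particular, $e^{2t}Q[\delta]$ is nondecreasing.
\end{lem}
\begin{proof}
The derivative is $\dot Q[\delta]-2N[\delta]+2\tilde G[\delta]$, and $\dot Q-2N\succeq-2Q$ by \eqref{QN}.
\end{proof}

Lemma \ref{cone} applies to the variational equation along a solution, with $\tilde G=G$. It also applies to the difference of two solutions, with $\tilde G$ the average of $G$ over the segment joining them. This proves the monotonicity of \eqref{conemain}. In either case, if $\delta M(0)=0$, then
\begin{align}\label{inj}
\tau_+|\delta W(t)|^2\ge Q(t)[\delta(t)]\ge e^{-2t}|\delta W(0)|^2 .
\end{align}

\subsection{Proof of item 1}

Suppose that $t_+<\infty$. Since $\dot z$ is bounded, $z(t)$ has a limit $z(t_+)$. The matrix $M(t_+)$ is singular, for otherwise the solution could be continued. Because $WC=MB$ with $B$ bounded, $W(t_+)$ lies in
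\[
\mathcal Z=\{W\in\R^{k\times n}:\rank(WC)<k\}.
\]
Let $r=\rank C$. Membership in $\mathcal Z$ means that the $k\times r$ restriction of $W$ to the range of $C$ is rank deficient. So $\mathcal Z$ is a finite union of manifolds of codimension at least $r-k+1\ge2$.

Take $W_0,W_0'\in\mathcal B$ with exit times $t_+\le t_+'\le m$. Letting $t\uparrow t_+$ in \eqref{inj} and using the bound on $\dot z$, we get
\[
|W_0-W_0'|\le\sqrt{\tau_+}\,e^{m}\big(|W(t_+)-W'(t_+')|+K|t_+-t_+'|\big).
\]
Thus $W_0$ is a Lipschitz function of $(t_+,W(t_+))$. The set $\{W_0\in\mathcal B:t_+\le m\}$ is therefore a Lipschitz image of a subset of $\R\times\mathcal Z$, and has Hausdorff dimension at most $nk-1$. The union of these sets over integers $m$ is null.

\subsection{Proof of item 2}

\subsubsection*{The time average of $\|M^{-1}\|$ is bounded}

Let $D(t)=\partial z(t)/\partial W_0$, and let $D_W(t)=\partial W(t)/\partial W_0$ be its feedforward part. Define the operator $\Gamma=D^\top QD$ on $\R^{k\times n}$. By \eqref{inj},
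\begin{align}\label{Gam}
e^{-2t}I\preceq\Gamma\preceq\tau_+D_W^\top D_W ,
\end{align}
so $D_W$ is invertible. By \eqref{conedot}, $\dot\Gamma\succeq-2\Gamma+2D^\top GD$. The trace of a positive semidefinite operator is at least its largest eigenvalue, so
\begin{align}\label{logdet}
\frac d{dt}\log\det\Gamma\ge-2nk+2\Tr(\Gamma^{-1}D^\top GD)\ge-2nk+2\,\frac{G[\delta]}{Q[\delta]}
\end{align}
for every nonzero $\delta$ in the range of $D(t)$.

We choose $\delta$ as follows. Since $F$ has $k$ rows, the span of the top $k+1$ eigenvectors of $C$ contains a unit vector $u$ with $Fu=0$. It satisfies $C\succeq\sigma_{k+1}uu^\top$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $M$. As $D_W$ is invertible, the range of $D$ contains a vector $\delta$ with $\delta W=vu^\top$. Whatever its lateral part is, $\Delta u=v$ in Eq.~\eqref{G}. Hence
\[
G[\delta]\ge\sigma_{k+1}\,v^\top M^{-1}v=\sigma_{k+1}\|M^{-1}\|,\qquad 0<Q[\delta]\le\tau_+ .
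\]
Put $J(t)=\int_0^t\|M^{-1}\|\,ds$ and $c_0=\sigma_{k+1}/\tau_+>0$. Integrating \eqref{logdet} and using \eqref{Gam},
\[
|\det D_W(t)|\ge\tau_+^{-nk/2}\exp\big(c_0J(t)-nkt\big).
\]
The map $W_0\mapsto W(t)$ is $C^1$ on the open set $\{W_0\in\mathcal B:t_+>t\}$, which has full measure in $\mathcal B$. It is injective by \eqref{inj}, and its image lies in a ball independent of $t$. The change of variables formula gives
\[
\int_{\mathcal B}e^{c_0J(t)}\,dW_0\le Ke^{nkt}.
\]
Consequently, $\sum_{m\ge1}\exp\big(c_0J(m)-(nk+1)m\big)$ is integrable over $\mathcal B$, and so is finite almost everywhere. Since $J$ is increasing, $J(t)=O(t)$ for almost every $W_0$. We fix such a $W_0$.

\subsubsection*{The solution accumulates at a fixed point}

Integrating \eqref{pdot} and applying the Cauchy--Schwarz inequality and Lemma \ref{lyap},
\[
\int_0^t|p|\,ds\le\tau_+|p(0)|+KJ(t)^{1/2}\Big(\int_0^\infty G[\dot z]\,ds\Big)^{1/2}=O(\sqrt t).
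\]
The average of $\|M^{-1}\|+\sqrt m\,|p|$ over $[m,2m]$ is therefore bounded in $m$. So there are times $t_m\to\infty$ at which $\|M^{-1}\|$ is bounded and $p\to0$. Along a subsequence, $z(t_m)\to\bar z\in\mathcal D$ with $\nabla L(\bar z)=0$. Because $V$ is nonincreasing and $|V-L|\le K|p|^2$, it follows that $V(t)$ decreases to $L(\bar z)$.

\subsubsection*{The solution converges}

We adapt the finite length argument of {\L}ojasiewicz; see \citet{ama}. The function $L$ is real analytic. His gradient inequality gives a ball about $\bar z$, with closure in $\mathcal D$, and an exponent $\vartheta\in[1/2,1)$ such that $|L-L(\bar z)|^\vartheta\le K|\nabla L|$ on the ball. If $p$ ever vanishes, the solution is constant, so assume that it does not. Set
\[
E=V-L(\bar z)+\kappa|p|^2>0,
\]
with $\kappa>0$ so small that $\kappa\tau_+\|G\|\le1$ on the ball. While $z$ is in the ball, \eqref{Vdot} and \eqref{p2dot} give $\dot E\le-\kappa|p|^2/\tau_+$, and the gradient inequality gives $E^\vartheta\le K|p|$. Since $|\dot z|\le K|p|$,
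\[
-\tfrac d{dt}E^{1-\vartheta}\ge c\,|\dot z| .
\]
The length of the path from time $t_m$ until it leaves the ball is thus at most $E(t_m)^{1-\vartheta}/c$. Along our subsequence this bound tends to zero and $z(t_m)\to\bar z$. For large $m$, the path therefore never leaves the ball and has finite length. Its limit is $\bar z$.

\subsection{Proof of item 3}

The system is not autonomous, so instability cannot be read off from the eigenvalues of a Jacobian. We use a Chetaev function instead.

\begin{lem}\label{chet}
Let $\bar H=N-\bar G$ be the Hessian at a nonprincipal fixed point. There are $\varepsilon>0$ and uniformly bounded quadratic forms $\chi_t$, each of which takes a negative value, with the following property. Suppose that $Q\dot\delta=-H(t)\delta$ and $\|H(t)-\bar H\|\le\varepsilon$ for all $t\ge t_0$, and that $\chi_{t_0}[\delta(t_0)]<0$. Then $|\delta(t)|\to\infty$, and $\chi_t[\delta(t)]\le-c|\delta(t)|^2$ for $t\ge t_0+1$.
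\end{lem}
\begin{proof}
For small $\kappa,\kappa'>0$, define
\[
\chi_t[\delta]=\bar H[\delta]-Q(t)^{-1}[\bar H\delta]+\kappa|\bar H\delta|^2+\kappa'|\delta|^2 .
\]

\emph{Negative values.} Consider any $Q$ whose time constants lie in $[\tau_-,\tau_+]$ and satisfy (A1). By Appendix \ref{AA}, $\bar H+\mu Q$ has at least $d+1$ negative eigenvalues for small $\mu>0$, and exactly $d$ for large $\mu$. So $\bar He=-\mu Qe$ for some $\mu>0$ and $e\neq0$. The operator $Q-\bar H=(Q-N)+\bar G$ is positive semidefinite, and $(Q-\bar H)e=(1+\mu)Qe\ne0$. Hence $(1+\mu)Q[e]=(Q-\bar H)[e]>0$, and
\[
\bar H[e]-Q^{-1}[\bar He]=-\mu(1+\mu)Q[e]<0 .
\]
These operators $Q$ form a compact set. The least eigenvalue of $\bar H-\bar HQ^{-1}\bar H$ is therefore bounded above by a negative constant. So every $\chi_t$ takes a negative value once $\kappa$ and $\kappa'$ are small.

\emph{Decrease.} First let $H(t)=\bar H$, and write $p=\bar H\delta$. The derivation of \eqref{Vdot} and \eqref{p2dot} applies without change to the objective $\frac12\bar H[\delta]$. Fix $\kappa$ so small that also $\kappa\tau_+\|\bar G\|\le2$. Then
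\[
\tfrac d{dt}\chi_t[\delta]\le-\kappa|p|^2/\tau_++K\kappa'|\delta|\,|p| .
\]
Since $\bar H$ is symmetric, $|\bar H[\delta]|\le K|p|^2$. So $\chi_t[\delta]\le0$ implies $\kappa'|\delta|^2\le K|p|^2$, where $K$ does not depend on $\kappa'$. Taking $\kappa'$ small, we obtain
\[
\tfrac d{dt}\chi_t[\delta]\le-\big(\kappa/\tau_+-K\sqrt{\kappa'}\big)|p|^2\le-2c_1|\delta|^2
\qquad\text{whenever }\chi_t[\delta]\le0,
\]
for some $c_1>0$. Replacing $\bar H$ by $H(t)$ in the equation for $\delta$ changes this derivative by at most $K\varepsilon|\delta|^2$. For small $\varepsilon$, the derivative is thus at most $-c_1|\delta|^2$ whenever $\chi_t[\delta]\le0$.

It follows that $\chi_t[\delta]$ stays negative. As $-\chi_t[\delta]\le K|\delta|^2$, the quantity $-\chi_t[\delta]$ grows exponentially, and $|\delta|\to\infty$. Finally, $|\dot\delta|\le K|\delta|$ gives $-\chi_t[\delta(t)]\ge c_1\int_{t-1}^t|\delta|^2ds\ge c|\delta(t)|^2$.
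\end{proof}

Around each nonprincipal fixed point, take a bounded open ball in $\mathcal D$ on which $\|H-\bar H\|\le\varepsilon$. Countably many of these balls cover all nonprincipal fixed points. By item 2, it suffices to show that for each such ball $\mathcal N$ and each integer $t_0$, the Borel set
\[
\mathcal S=\{W_0\in\mathcal B: t_+=\infty\text{ and }z(t)\in\mathcal N\text{ for all }t\ge t_0\}
\]
is null.

The difference $\delta$ of two solutions starting in $\mathcal S$ is bounded. It satisfies $Q\dot\delta=-H(t)\delta$, where, for $t\ge t_0$, $H(t)$ is an average of Hessians over a segment in $\mathcal N$. By Lemma \ref{chet}, $\chi_t[\delta(t)]\ge0$ for all $t\ge t_0$.

Suppose that $\mathcal S$ has positive measure, and let $W_0\in\mathcal S$ be a Lebesgue density point. For every $w\in\R^{k\times n}$, there are $h_m\downarrow0$ and $w_m\to w$ with $W_0+h_mw_m\in\mathcal S$. Dividing the corresponding differences by $h_m$ and passing to the limit at fixed $t$ gives
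\begin{align}\label{nonneg}
\chi_t[D(t)w]\ge0\qquad\text{for all $w$ and all $t\ge t_0$}.
\end{align}

We contradict \eqref{nonneg} by the tracking argument used for inertial manifolds \citep{robinson}. Let $\xi=(\xi_W,\xi_M)$ solve the variational equation on $[0,\infty)$ along the solution from $W_0$, with $\chi_{t_0}[\xi(t_0)]<0$. Given $t\ge t_0+1$, put
\[
w=D_W(t)^{-1}\xi_W(t),\qquad \zeta(s)=\xi(s)-D(s)w .
\]
Then $\zeta$ solves the variational equation, $\zeta_W(t)=0$, and $\zeta_M(0)=\xi_M(0)$. By Lemma \ref{cone},
\[
-\tfrac12\tau_-e^{2t}|\zeta(t)|^2\ge e^{2t}Q(t)[\zeta(t)]\ge Q(0)[\zeta(0)]\ge-\tfrac12|\xi_M(0)|^2 .
\]
So $|\zeta(t)|\le Ke^{-t}$, with $K$ independent of $t$. Applying Lemma \ref{chet} to $\xi$,
\[
\chi_t[D(t)w]=\chi_t[\xi(t)-\zeta(t)]\le-c|\xi(t)|^2+Ke^{-t}|\xi(t)|+Ke^{-2t}.
\]
Since $|\xi(t)|\to\infty$, this is negative for large $t$, contrary to \eqref{nonneg}. Hence $\mathcal S$ is null.

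\subsection{Proof of item 4}

By (A1), condition \eqref{rho} holds with $\rho=1$. By item 3, the solution enters every neighborhood of $\mathcal P$. We apply Theorem \ref{local} from a sufficiently late time. Its proof, given next, does not use Theorem \ref{global}. \qed

\section{Proof of Theorem \ref{local}}\label{AC}

Since $\sigma_k>\sigma_{k+1}$, the set $\mathcal P$ is a single orbit $\{(O\bar W,O\bar MO^\top):O^\top O=I\}$. The matrix $\bar W$ has rank $k$, so $\mathcal P$ is a compact manifold of dimension $k(k-1)/2$. On it, $L$ takes a constant value $\bar L$.

Near $\mathcal P$, the matrix $M_*(W)=(WCW^\top)^{1/3}$ is smooth in $W$ and solves $\nabla_ML=0$. Let $\Phi(W)=L(W,M_*(W))$, which is a multiple of the fractional exponent objective of \citet{psc}. Then $\nabla\Phi(W)=\nabla_WL(W,M_*(W))$. We use
\[
U=2\Phi-L-\bar L .
\]
Combinations of $\Phi$ and $\Phi-L$ are standard in the study of descent-ascent \citep{ykh}. With these particular coefficients, the cross terms cancel synapse by synapse.

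\subsubsection*{The size of $U$}

At a point of $\mathcal P$, write $H$ in blocks. By Lemma \ref{hess}, $H_{MM}\preceq-\frac12I$. The derivative of $M_*$ is $\Lambda=-H_{MM}^{-1}H_{MW}$, and
\begin{align*}
H[\delta]&=\nabla^2\Phi[\delta W]+H_{MM}[\delta M-\Lambda\,\delta W],\\
\nabla^2U[\delta]&=\nabla^2\Phi[\delta W]-H_{MM}[\delta M-\Lambda\,\delta W].
\end{align*}
The first identity is the completion of squares in Appendix \ref{AA}, where now $s_j<s_i$ for all $i\le k<j$. It shows that $\nabla^2\Phi\succeq0$, with one null direction for each pair $\{i,l\}$. Thus $\nabla^2U\succeq0$, and $\ker\nabla^2U=\ker H$ has dimension $k(k-1)/2$. This kernel contains the tangent space of $\mathcal P$, and so equals it. Both $U$ and $\nabla U$ vanish on $\mathcal P$. By Taylor expansion and compactness, near $\mathcal P$,
\begin{align}\label{equiv}
U\asymp\dist(z,\mathcal P)^2\asymp|\nabla L|^2 ,
\end{align}
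where $\asymp$ means that the ratio is bounded above and below by positive constants.

\subsubsection*{The norm of $\Lambda$}

We read $\Lambda$ from Eqs.~\eqref{diagblock} and \eqref{pairblock}. It vanishes on the entries $\delta W_{ij}$ with $j>k$, and its squared norm on a diagonal block is $4/9$. On a pair block, the entry $m$ occurs twice in $\delta M$, so its squared norm is
\[
\frac{2(s_i^4+s_l^4)}{(s_i^2+s_is_l+s_l^2)^2}=\frac{2(g^2-2)}{(g+1)^2},\qquad g=\frac{s_i}{s_l}+\frac{s_l}{s_i}\in[2,\gamma].
\]
This expression equals $4/9$ at $g=2$ and increases with $g$. Therefore $\|\Lambda\|^2=2/\rho_*$.

Let $e=M-M_*(W)$. As $z$ approaches $\mathcal P$, we have
\[
\nabla_WL-\nabla\Phi=H_{WM}e+o(|e|),\qquad \nabla_ML=H_{MM}e+o(|e|),
\]
with $H$ evaluated at the nearest point of $\mathcal P$. Since $H_{WM}H_{MM}^{-1}=-\Lambda^\top$,
\begin{align}\label{gain}
|\nabla_WL-\nabla\Phi|^2\le\big(2/\rho_*+o(1)\big)|\nabla_ML|^2 .
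\end{align}

\subsubsection*{The decay of $U$}

By \eqref{grad}, $\dot W_{ij}=-(\nabla_WL)_{ij}/\tau^W_{ij}$ and $\dot M_{il}=2(\nabla_ML)_{il}/\tau^M_{il}$. Hence
\[
\dot U=\sum_{ij}\frac{(\nabla_WL-\nabla\Phi)_{ij}^2-(\nabla\Phi)_{ij}^2}{\tau^W_{ij}}
-2\sum_{il}\frac{(\nabla_ML)_{il}^2}{\tau^M_{il}} .
\]
By \eqref{rho} and \eqref{gain}, in a small enough neighborhood of $\mathcal P$,
\[
\dot U\le-\frac{|\nabla\Phi|^2}{\tau_+}
-\frac{2/\rho-2/\rho_*-o(1)}{\min_{ij}\tau^W_{ij}}\,|\nabla_ML|^2\le-c|\nabla L|^2 .
\]
In view of \eqref{equiv}, solutions starting close to $\mathcal P$ remain in this neighborhood, and $U$ decays exponentially. So $|\dot z|\le K|\nabla L|\le Ke^{-ct}\dist(z(0),\mathcal P)$. Integrating from $t$ to infinity proves the theorem. \qed

\section{Proof of Proposition \ref{order}}\label{AD}

Relabel the inputs so that $j=l$. Choose $C$ and the fixed point as in \eqref{basis}, now in the coordinates of the network itself. Let the $s_a$ be positive and distinct, with $s_1,\dots,s_k$ the $k$ largest. In the linearization $Q\dot\delta=-H\delta$, the variables $(x,y,m)$ of Eq.~\eqref{pairblock} decouple from the rest. Let $H_3$ and $Q_3=\diag(\tau^W_{il},\tau^W_{li},-\tau^M_{il})$ be the matrices of the two quadratic forms in these variables.

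By \eqref{pairblock}, $H_3$ has eigenvalues $h_+>0$, $h_-<0$ and $0$. Its null vector is $e=(s_l,-s_i,s_l-s_i)$, and
\[
Q_3[e]=\tau^W_{il}s_l^2+\tau^W_{li}s_i^2-\tau^M_{il}(s_l-s_i)^2 .
\]
Since $\tau^M_{il}>\tau^W_{il}$, we can make this negative by taking $s_l/s_i$ large. Then
\[
\det(H_3+\mu Q_3)=\mu\,h_+h_-\frac{Q_3[e]}{e^\top e}+O(\mu^2)
\]
is positive for small $\mu>0$. It is negative for large $\mu$, because $\det Q_3<0$. A root $\mu>0$ is an eigenvalue of the Jacobian $-Q^{-1}H$. \qed

\section{Proof of Proposition \ref{break}}\label{AE}

Conjugate $W$, $M$ and $F$ by the orthogonal matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and let $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Entrywise multiplication by the two rate matrices becomes
\[
R_W(Z)=2Z+PZP,\qquad R_M(Z)=8Z+3PZP .
\]
In the variables $(F,M)$, the system is
\[
\dot M=\Psi:=R_M(FF^\top-M),\qquad M\dot F=\Xi:=R_W(F-MF)-\Psi F .
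\]
Introduce a new time $s$ by $dt=\det M\,ds$. This gives the polynomial system
\begin{align}\label{poly}
F'=\adj(M)\,\Xi,\qquad M'=(\det M)\,\Psi .
\end{align}
We study it near the point $F=I$, $M=\diag(4,0)$, where $\Psi=\diag(-21,-1)$ and $\Xi=\diag(16,0)$.

Let $x\in\R^2$ be the second row of $\adj(M)\Xi$, and let $h=\det M$. The first row of $\adj(M)\Xi$ equals $(h\,\Xi_{1\cdot}-M_{12}x)/M_{11}$. So the vector field \eqref{poly} is $O(|x|+|h|)$.

At our point, changing the second row of $F$ by $(a,b)$ changes the second row of $\Xi$, to first order, by
\[
(2a,2b)-(11a,16b)+(a,b)=(-8a,-13b).
\]
Thus $\partial x/\partial F_{2\cdot}=\diag(-32,-52)$. Also, $\partial h/\partial M_{22}=4$, and $h$ does not depend on $F$. Hence $(x,h,F_{11},F_{12},M_{11},M_{12})$ are local coordinates. In them,
\[
x'=\big(\diag(-32,-52)+o(1)\big)x+O(|h|),\qquad
h'=h\Tr\big(\adj(M)\Psi\big)=(-4+o(1))\,h,
\]
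where $o(1)$ tends to zero at the point.

For a large constant $K$, the quantity $|x|^2+Kh^2$ therefore decays exponentially in $s$ while the solution is in a small neighborhood of the point. The other coordinates move at speed $O(|x|+|h|)$, so solutions starting close enough never leave that neighborhood. Those with $h(0)>0$ have $M\succ0$ for all $s$, and they correspond to a nonempty open set of initial conditions $(MF,M)\in\mathcal D$. For each of them, $\det M\to0$, while the elapsed time $t=\int_0^\infty h\,ds$ is finite. \qed

\end{document}
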